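# WHEN CYCLIC COORDINATE DESCENT IS OPTIMAL AMONG ALL FAIR UPDATE RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** On quadratics whose Hessian is an M-matrix, cyclic coordinate descent (CCD) is known to converge faster than the expected iterate of randomized coordinate descent (RCD). This leaves open whether CCD beats an actual run of RCD, and whether some other rule beats both. We study these questions for exact coordinate minimization with an irreducible positive definite Hessian that is non-frustrated, that is, an M-matrix up to signs. We prove a sharp lower bound on the worst-case error after an arbitrary sequence of updates. If the Hessian is also 2-cyclic, or its smallest eigenvalue is below an explicit threshold, then some cyclic order has the best asymptotic rate among all fair sequences, meaning those that use the coordinates with equal frequency. Without either condition this can fail. We also bound the almost sure rates of RCD and of random reshuffling with sharp constants, and deduce that reshuffling and every cyclic order beat RCD with probability one. The sign condition matters: there are arbitrarily ill-conditioned frustrated 2-cyclic Hessians on which RCD almost surely reaches the exact solution, while every cyclic order has a finite rate.

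## 1. Introduction

Coordinate descent minimizes a function along one coordinate at a time, and its speed depends on the rule that selects the coordinates. The usual rules are a fixed cyclic order (CCD), independent uniform sampling (RCD), and a fresh random permutation for each pass (RPCD). We compare all possible rules on the problem

$$\min_{x\in\mathbb R^n}\ \tfrac12x^TAx, \tag{1.1}$$

where $A$ is positive definite with unit diagonal and smallest eigenvalue $\mu$.

No comparison in favor of CCD holds for every $A$. It can be slower than RCD by a factor of order $n^2$ [15], on examples that reshuffling handles well [11]. The picture changes when the off-diagonal entries are nonpositive. Building on Young's theory [17], Varga [16] showed for such matrices that a consistent ordering, when one exists, is the best *permutation*. Gürbüzbalaban, Ozdaglar, Parrilo and Vanli [8] showed that CCD is faster than the *expected iterate* of RCD for non-frustrated matrices, and also for consistently ordered 2-cyclic matrices with arbitrary signs. Roberts and Sahu [14] made a related comparison for Gaussian Gibbs samplers. Later comparisons treat RPCD on special families, such as permutation-invariant matrices [9, 10], and the cyclic and randomized Kaczmarz methods [18].

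These results leave two gaps. First, they concern a few prescribed rules, whereas a schedule may revisit coordinates, change its order, or respond to the iterates. Second, they measure randomized methods by expectations. Rare slow runs can dominate an expectation, as noted for the Kaczmarz method in [1], so a lower bound on expected error does not bound the error of a typical run.

We address both gaps for irreducible non-frustrated matrices. Put $J=-\log(1-\mu)$, the rate of the Jacobi method on this class, and measure rates per $n$ updates.

* **A limit for every rule.** No fair sequence has rate above $2J$ (Theorem 4.2 and Corollary 4.3). The limit is attained exactly when $A$ is 2-cyclic. This extends Varga's theorem from permutations to arbitrary fair sequences. If the rows of $|A|$ have equal sums, the bound holds without fairness and covers greedy rules.
* **Exact optimality of cyclic orders.** If $A$ is 2-cyclic, or $\mu$ is below an explicit threshold, no fair sequence is faster than the best cyclic order (Corollary 4.3 and Theorem 4.7).
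* **Almost sure comparison.** With probability one, RCD has rate at most $J$, while RPCD has rate above $J$ and at most $(e-1)J$ (Theorem 4.10). Both upper constants are sharp. Every cyclic order has rate above $J$.

We also show that the hypotheses cannot simply be dropped. In particular, the comparison in [8] for 2-cyclic matrices with arbitrary signs holds for expectations but can be reversed with probability one (Theorem 5.3).

Our main tool is a random walk that jumps whenever its current coordinate is updated. Such representations go back to [5], and arbitrary update sequences to [3]. The key estimate is that no schedule makes this walk jump more than twice per weighted pass on average. Its proof uses the odometer function familiar from the divisible sandpile [12]. The factor two is a first-order analogue of Gao's union bound for products of projections [7].

**Outline:** Sections 2 and 3 define the methods and their rates. Section 4 contains the positive results, and Section 5 examines their hypotheses. Two longer estimates are proved in the appendices.

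**Notation:** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\rho(\cdot)$ for the spectral radius, $e_i$ for a coordinate vector, and $\mathbf 1$ for the all-ones vector. Inequalities, absolute values, quotients and logarithms act entrywise. We set $\operatorname{osc}f=\max_if_i-\min_if_i$.

## 2. Coordinate Descent with an Arbitrary Rule

The following assumption is in force throughout.

ASSUMPTION 1. *The matrix $A=I-B$ is symmetric positive definite, $n\ge2$, and $B$ has zero diagonal. The graph whose edges are the pairs $\{i,j\}$ with $B_{ij}\ne0$ is connected.*

It follows that $0<\mu<1$. We write $\beta=1-\mu=e^{-J}$. The matrix $A$ is *2-cyclic* if its graph is bipartite.

Exact minimization in coordinate $i$ replaces $x_i$ by $(Bx)_i$. This is the linear map $T_i=I-e_ie_i^TA$. For a word $w=(i_1,\dots,i_N)$, put

$$T_w=T_{i_N}\cdots T_{i_1}.$$

An infinite sequence is *fair* if every coordinate occurs in it with limiting frequency $1/n$. An *epoch* consists of $n$ updates.

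* CCD repeats a permutation $\sigma$ and has epoch matrix $T_\sigma$.
* RCD draws its letters independently and uniformly.
* RPCD concatenates independent uniform permutations.

All three produce fair sequences, almost surely in the case of RCD.

## 3. Comparing Individual Update Sequences

### 3.1. Asymptotic Rate of a Sequence

The worst-case rate of an infinite sequence $\mathbf w=(i_1,i_2,\dots)$ is

$$\mathcal R(\mathbf w)=\limsup_{N\to\infty}\ -\frac nN\log\|T_{i_N}\cdots T_{i_1}\|. \tag{3.1}$$

Larger rates are faster. For CCD this gives $\mathcal R_\sigma=-\log\rho(T_\sigma)$, and we put $\mathcal R_*=\max_\sigma\mathcal R_\sigma$.

The Furstenberg–Kesten theorem [6] states that if $W_k$ is a product of $k$ independent, identically distributed, bounded matrices, then almost surely

$$\lim_{k\to\infty} k^{-1}\log\|W_k\|=\lim_{k\to\infty} k^{-1}\,\mathbb E\log\|W_k\|\in[-\infty,\infty). \tag{3.2}$$

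Updates never increase $x^TAx$, so it suffices to evaluate (3.1) at the ends of epochs. Hence RCD and RPCD have almost surely constant rates, denoted by $\mathcal R_{\rm RCD}$ and $\mathcal R_{\rm RPCD}$. The quantity studied in [8] is instead the rate of the expected RCD iterate, which equals $-n\log(1-\mu/n)$.

### 3.2. A Motivating Example

Let $n=2$ and $B_{12}=\beta$. Repeating a letter has no effect, and each change of letter multiplies the norm of the product by $\beta$. CCD changes letters at every step, so its rate is $2J$ and no sequence is faster. RCD changes letters half of the time, so $\mathcal R_{\rm RCD}=J$.

The expected iterate has rate $-2\log(1-\mu/2)$. As $\beta\to0$ this stays below $2\log2$, while $\mathcal R_{\rm RCD}\to\infty$. Thus the expected iterate can understate the speed of RCD by an arbitrary factor. The bounds $J$ and $2J$ turn out to persist in every dimension.

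## 4. When No Fair Rule Outperforms a Cyclic Order

A cycle of the graph is *frustrated* if the product of the entries of $B$ along it is negative. Throughout this section we also make the following assumption.

ASSUMPTION 2. *The graph has no frustrated cycle.*

Equivalently, changing the signs of some coordinates makes $B\ge0$. This conjugates all the $T_i$ by one orthogonal matrix, so we take $B\ge0$. Let $v>0$ be the unit vector with $Bv=\beta v$.

We use one known result [8, Theorem 4.10, Remark 4 and Lemma 4.4]; see also [16]. Every permutation satisfies

$$J+\log(1+\mu)\le\mathcal R_\sigma\le2J, \tag{4.1}$$

and $\mathcal R_*=2J$ if and only if $A$ is 2-cyclic. The function $J-\log(2-e^{-J})$ and its derivative vanish at zero, and its second derivative is at most $2$ for $J\ge0$. Therefore

$$0\le2J-\mathcal R_\sigma\le J^2. \tag{4.2}$$

### 4.1. A Bound for Arbitrary Sequences

#### 4.1.1. Definitions & Properties

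Set

$$\pi_i=v_i^2,\qquad P_{ij}=\frac{B_{ij}v_j}{\beta v_i},\qquad q_{ij}=\pi_iP_{ij}=\frac{v_iB_{ij}v_j}{\beta}.$$

The matrix $P$ is stochastic, has zero diagonal, and is reversible with respect to $\pi$. The numbers $q_{ij}$ are symmetric and sum to $1$ over ordered pairs. In particular, $q_{ij}\le\pi_i\le\frac12$. Write

$$\langle f,g\rangle_\pi=\sum_i\pi_if_ig_i,\qquad G=I-P,\qquad \mathcal E(f)=\langle f,Gf\rangle_\pi=\sum_{i<j}q_{ij}(f_i-f_j)^2.$$

The *weighted length* of $w=(i_1,\dots,i_N)$ is $S(w)=\sum_t\pi_{i_t}$. A permutation has weighted length $1$.

Run the word from $x^0=v$ and put $y^t=x^t/v$. Then $y^0=\mathbf 1$, and update $t$ replaces $y_{i_t}$ by $\beta(Py)_{i_t}$.

Define a walk that reads the word backward. Draw $X_N$ from $\pi$. For $t=N,\dots,1$, if $X_t=i_t$, the walk *jumps at time $t$* and $X_{t-1}$ is drawn from row $i_t$ of $P$. Otherwise $X_{t-1}=X_t$. Let $Q_t$ count the jumps at times $1,\dots,t$. By induction, $y^t_a$ is the mean of $\beta^{Q_t}$ for a walk placed at $a$ at time $t$. Consequently

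$$v^TT_wv=\mathbb E\,\beta^{Q_N}. \tag{4.3}$$

Define $\Delta_t=\Pr(X_t=i_t)/\pi_{i_t}$, so that $\mathbb EQ_N=\sum_t\pi_{i_t}\Delta_t$. The next identity limits this sum.

LEMMA 4.1. *For every word, with $u=\sum_t\Delta_te_{i_t}$,*

$$\mathbb EQ_N=2S(w)-\frac12\sum_{t=1}^N\pi_{i_t}(\Delta_t-2)^2-\frac12\mathcal E(u). \tag{4.4}$$

*Proof.* Let $z^t$ be the density of $X_t$ with respect to $\pi$, and let $u^t=\sum_{s>t}\Delta_se_{i_s}$. Reversibility gives

$$z^{t-1}=z^t-\Delta_tGe_{i_t}. \tag{4.5}$$

Thus $z^t=\mathbf 1-Gu^t$. Put $\Psi(f)=2\langle\mathbf 1,f\rangle_\pi-\mathcal E(f)$. Since $G_{ii}=1$ and $z^t_{i_t}=\Delta_t$,

$$\Psi(u^{t-1})-\Psi(u^t)=2\pi_{i_t}\Delta_tz^t_{i_t}-\pi_{i_t}\Delta_t^2=\pi_{i_t}\Delta_t^2.$$

Summing gives $\sum_t\pi_{i_t}\Delta_t^2=2\,\mathbb EQ_N-\mathcal E(u)$. Expanding the squares in (4.4) completes the proof. ∎

#### 4.1.2. Convergence Rates

THEOREM 4.2. *Under Assumptions 1 and 2, every finite word satisfies*

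$$\|T_w\|\ \ge\ v^TT_wv\ \ge\ (1-\mu)^{2S(w)}.$$

*Proof.* Jensen's inequality in (4.3) gives

$$\log v^TT_wv\ge-J\,\mathbb EQ_N, \tag{4.6}$$

and Lemma 4.1 gives $\mathbb EQ_N\le2S(w)$. ∎

COROLLARY 4.3. *Under Assumptions 1 and 2, every fair sequence $\mathbf w$ and every permutation $\sigma$ satisfy*

$$\mathcal R(\mathbf w)\le2J\le\mathcal R_\sigma+J^2.$$

*If $A$ is 2-cyclic, then $\mathcal R(\mathbf w)\le\mathcal R_*$. If the rows of $|A|$ have equal sums, these statements hold without fairness.*

*Proof.* The prefixes of a fair sequence satisfy $S/N\to1/n$. Equal row sums give $\pi_i=1/n$, so $S=N/n$ for every word. Apply Theorem 4.2, the equality case of (4.1), and (4.2). ∎

REMARK 1. Theorem 4.2 holds word by word, so it applies to adaptive rules. From any $x^0\ge cv$ with $c>0$, the realized word gives $\|x^N\|\ge c\beta^{2S(w)}$. For example, let $B$ be a positive multiple of the adjacency matrix of a regular bipartite graph. From a positive initial error, even the greedy Gauss–Southwell rule cannot have a better rate than red–black CCD.

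REMARK 2. Stale information and under-relaxation do not evade the bound. Updates preserve the inequality

$$y^t\ge\beta Py^t, \tag{4.7}$$

because each one lowers a single entry until equality holds there. Hence $y^t$ is nonincreasing. By induction, an iteration from $v$ that follows the same word, but reads older values or uses relaxation factors in $[0,1]$, stays above $x^t$.

### 4.2. Optimality of CCD for Ill-Conditioned Matrices

If $A$ is not 2-cyclic, there is a gap between $\mathcal R_*$ and $2J$ that a more elaborate schedule might exploit. We show that each departure from cyclic behavior costs order $J$ and gains at most order $J^2$.

#### 4.2.1. Definitions & Properties

Let

$$q=\min\{q_{ij}:B_{ij}\ne0\},\qquad H=n/q\ge2n\ge4.$$

Multiplying $B$ by a positive scalar leaves $P$, $\pi$ and $q$ unchanged. For the normalized adjacency matrix of a graph with $m$ edges, $q=1/(2m)$.

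Call a word *alternating* if, for every edge $\{i,j\}$, its occurrences of $i$ and $j$ alternate. This is the intervening-neighbors property used for Coxeter elements [4]. Factor a nonempty word as $w=w_1\cdots w_d$ by repeatedly removing the longest alternating prefix, and write $d(w)=d$. Every prefix of a cyclic sequence has $d=1$.

LEMMA 4.4. *Every nonempty word satisfies $\mathbb EQ_N\le2S(w)-2q^2(d(w)-1)$.*

*Proof.* Fix $r<d$. Let $t'$ be the first position of $w_{r+1}$ and put $i=i_{t'}$. Appending $i$ to $w_r$ destroys alternation. So $i$ has a last occurrence $t$ in $w_r$, and some neighbor $j$ of $i$ does not occur between $t$ and $t'$. Every other neighbor occurs there at most once, since $w_r$ is alternating. Thus

$$\sum_{t<s<t'}P_{i,i_s}\le1-P_{ij}.$$

We have $z_i^{t'-1}=0$, so (4.5) gives $\Delta_t=\sum_{t<s<t'}P_{i,i_s}\Delta_s$. Hence

$$2P_{ij}\le(2-\Delta_t)+\sum_{t<s<t'}P_{i,i_s}(\Delta_s-2).$$

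Apply the Cauchy–Schwarz inequality with weights $1$ and $P_{i,i_s}$, whose total is at most $2$. Then multiply by $\pi_i/4$ and use $\pi_iP_{ik}\le\pi_k$. This yields

$$\frac12\sum_{t\le s<t'}\pi_{i_s}(\Delta_s-2)^2\ge\pi_iP_{ij}^2=\frac{q_{ij}^2}{\pi_i}\ge2q^2.$$

These positions all lie in $w_r$. Summing over $r<d$ in (4.4) proves the claim. ∎

LEMMA 4.5. *By swapping consecutive letters that are not neighbors in the graph, an alternating word $w$ can be rearranged to begin with $\ell$ copies of one permutation, where $\ell\ge0$ and $\ell\ge S(w)-n$.*

*Proof.* Let $\ell$ be the smallest number of occurrences of a coordinate. The counts differ by at most one across an edge, so they are all at most $\ell+n-1$. Thus $S(w)\le\ell+n-1$.

List all first occurrences, then all second occurrences, and so on. Within each group, order the letters by their first appearance in $w$. By alternation, this preserves the relative order of all occurrences of neighboring letters, so it can be carried out by the allowed swaps. The first $\ell$ groups are the same permutation. ∎

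To recover what Jensen's inequality loses in (4.6), define

$$\Phi_t=\mathbb E\left[\log y^t_{X_t}+JQ_t\right].$$

Concavity of the logarithm, applied to each update and then to $\sum_a\pi_ay_a^N$, gives

$$0=\Phi_0\le\Phi_1\le\dots\le\Phi_N,\qquad \log v^TT_wv\ge\Phi_N-J\,\mathbb EQ_N. \tag{4.8}$$

The next lemma is proved in Appendix A. Its error term does not depend on $\ell$ or on the rest of the word.

LEMMA 4.6. *If positions $t+1,\dots,t+\ell n$ consist of $\ell$ copies of a permutation $\sigma$, then*

$$\Phi_{t+\ell n}-\Phi_t\ge\ell(2J-\mathcal R_\sigma)-\tfrac34H^{7/2}J^2.$$

#### 4.2.2. Convergence Rates

THEOREM 4.7. *Suppose Assumptions 1 and 2 hold and $\mu\le q^6/n^4$. Then every nonempty word satisfies*

$$\log v^TT_wv\ \ge\ -\mathcal R_*S(w)+q^2J\,(d(w)-2). \tag{4.9}$$

*Consequently,*

$$\max_{\mathbf w\text{ fair}}\mathcal R(\mathbf w)=\mathcal R_*.$$

*A fair sequence whose prefixes satisfy $\liminf d/N>0$ is strictly slower than the best cyclic order.*

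*Proof.* Rearrange each of the $d=d(w)$ factors as in Lemma 4.5. Updates at non-neighboring coordinates commute for every value of $\beta$, with $P$ held fixed. The rearrangement therefore preserves $T_w$ and, by (4.3), the law of $Q_N$. In particular, the bound of Lemma 4.4 remains valid with the original $d$.

The rearranged factors begin with cyclic stretches of $\ell_1,\dots,\ell_d$ epochs, and $\sum_r\ell_r\ge S(w)-nd$. Apply Lemma 4.6 on these stretches and the monotonicity of $\Phi$ elsewhere. Using (4.2) and $n\le H^{7/2}/4$, we obtain

$$\Phi_N\ge(2J-\mathcal R_*)(S(w)-nd)-\tfrac34dH^{7/2}J^2\ge(2J-\mathcal R_*)S(w)-dH^{7/2}J^2.$$

Now (4.8) and Lemma 4.4 give

$$\log v^TT_wv\ge-\mathcal R_*S(w)+2q^2J(d-1)-dH^{7/2}J^2.$$

The hypothesis says that $\mu\le q^2/H^4$. Hence $J\le2\mu\le q^2/H^{7/2}$, which proves (4.9). The remaining claims follow on dividing by $N/n$. ∎

This also identifies the equality case of Corollary 4.3 for every $\mu$.

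COROLLARY 4.8. *Under Assumptions 1 and 2, some fair sequence has rate $2J$ if and only if $A$ is 2-cyclic.*

*Proof.* Only necessity remains. Suppose $A$ is not 2-cyclic. Rescale $B$ to obtain a matrix $A_0$ with smallest eigenvalue $\mu_0=\min\{\mu,q^6/n^4\}$, and put $J_0=-\log(1-\mu_0)\le J$. The walk is unchanged, and

$$\mathbb Ee^{-JQ_N}\ge\left(\mathbb Ee^{-J_0Q_N}\right)^{J/J_0}.$$

By (4.3), and (4.9) applied to $A_0$, every fair sequence has rate at most $(J/J_0)\mathcal R_*(A_0)$ on $A$. This is less than $2J$ by the equality case of (4.1). ∎

### 4.3. Almost Sure Rates of RCD and RPCD

#### 4.3.1. Jump Counts for Random Words

Random rules fall short of two jumps per epoch by a fixed margin.

LEMMA 4.9. *Average over both the word and the walk. Then $\mathbb EQ_{\ell n}=\ell$ for $\ell$ epochs of RCD, and $\mathbb EQ_{\ell n}\le(e-1)\ell$ for $\ell$ epochs of RPCD.*

*Proof.* For RCD, $X_t$ is independent of $i_t$, so each step is a jump with probability $1/n$.

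For RPCD, let $P_\sigma$ retain the entries $P_{ij}$ for which $j$ comes after $i$ in $\sigma$. Suppose the walk enters an epoch with density $z$. By (4.5), the values of $\Delta$ in that epoch form the vector $(I-P_\sigma)^{-1}z$, and the walk leaves with density $z-G(I-P_\sigma)^{-1}z$.

The permutation is independent of $z$. Put $M=\mathbb E(I-P_\sigma)^{-1}$. The expected number of jumps in the $(k+1)$st epoch read by the walk is then

$$\langle\mathbf 1,M(I-GM)^k\mathbf 1\rangle_\pi. \tag{4.10}$$

Take adjoints with respect to $\langle\cdot,\cdot\rangle_\pi$. Reversing $\sigma$ replaces $P_\sigma$ by $P_\sigma^*=P-P_\sigma$, and

$$(I-P_\sigma)^{-1}+(I-P_\sigma^*)^{-1}=(I-P_\sigma)^{-1}(2I-P)(I-P_\sigma^*)^{-1}.$$

Thus $M$ is self-adjoint and positive definite.

The map $I-(I-P_\sigma)^{-1}G$ is a sweep of exact coordinate minimizations of $\mathcal E$. By convexity, its mean $I-MG$ does not increase $\mathcal E$. An eigenvector of $MG$ with nonzero eigenvalue has $\mathcal E>0$, so the spectrum of $M^{1/2}GM^{1/2}$ lies in $[0,2]$. Therefore (4.10) equals

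$$\left\langle M^{1/2}\mathbf 1,(I-M^{1/2}GM^{1/2})^kM^{1/2}\mathbf 1\right\rangle_\pi\le\langle\mathbf 1,M\mathbf 1\rangle_\pi.$$

A path of $j$ steps contributes to $P_\sigma^j$ only if its vertices are distinct and appear in increasing order in $\sigma$. Hence

$$(\mathbb EP_\sigma^j\mathbf 1)_a=\frac{\Pr(\text{a $j$-step $P$-chain from $a$ repeats no vertex})}{(j+1)!}. \tag{4.11}$$

Summing over $j\ge0$ gives $M\mathbf 1\le(e-1)\mathbf 1$. ∎

#### 4.3.2. Convergence Rates

THEOREM 4.10. *Under Assumptions 1 and 2, the almost sure rates satisfy*

$$-n\log\left(1-\frac\mu n\right)\le\mathcal R_{\rm RCD}\le J,\qquad J-\log\left(1-\frac\mu2\right)\le\mathcal R_{\rm RPCD}\le(e-1)J.$$

*Neither of the upper constants $1$ and $e-1$ can be lowered on this class.*

*Proof.* The upper bounds follow from (4.6), Lemma 4.9 and (3.2).

For the lower bounds, $T_w\ge0$ implies $\|T_w\|\le v^TT_wv/\min_iv_i^2$. By Jensen's inequality and (3.2), it suffices to bound $\mathbb E\,v^TT_wv$ from above. For RCD this mean is $(1-\mu/n)^N$.

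For RPCD, let $L_\sigma$ retain the entries $B_{ij}$ for which $j$ precedes $i$. Then

$$T_\sigma v=v-\mu\sum_{j\ge0}L_\sigma^jv. \tag{4.12}$$

Since $\mathbb EL_\sigma=B/2$, keeping the first two terms gives $(\mathbb ET_\sigma)v\le\beta(1-\mu/2)v$. This inequality can be iterated because $\mathbb ET_\sigma\ge0$.

Section 3.2 shows that the constant $1$ is attained. For the constant $e-1$, take $B=\beta(\mathbf 1\mathbf 1^T-I)/(n-1)$. By (4.12) and the path count in (4.11),

$$(\mathbb ET_\sigma)v=\Big(1-\mu\sum_{j\ge0}\frac{a_{n,j}\beta^j}{(j+1)!}\Big)v,$$

where $0\le a_{n,j}\le1$ and $a_{n,j}\to1$ as $n\to\infty$ for each $j$. The lower-bound argument now gives $\mathcal R_{\rm RPCD}/J\to e-1$ as $n\to\infty$ and $\mu\to0$. ∎

COROLLARY 4.11. *Under Assumptions 1 and 2, RPCD and every cyclic order are strictly faster than RCD with probability one. If $\mu\le0.3$, then every permutation $\sigma$ satisfies*

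$$\mathcal R_{\rm RCD}<\mathcal R_{\rm RPCD}<\mathcal R_\sigma.$$

*If $A$ is 2-cyclic, then $\mathcal R_*\ge2\mathcal R_{\rm RCD}$ and $\mathcal R_*\ge\frac2{e-1}\mathcal R_{\rm RPCD}$ for every $\mu$.*

*Proof.* Combine Theorem 4.10 with (4.1). For the displayed claim, the function $\log(1+\mu)+(e-2)\log(1-\mu)$ is concave, vanishes at $0$, and is positive at $0.3$. ∎

## 5. When Other Rules Outperform Cyclic Orders

### 5.1. A Well-Conditioned M-Matrix

Theorem 4.7 needs some restriction on $\mu$. The next construction schedules independent sets and is in the spirit of the comparison between edge-reversal schedules and multicolorings in [2].

PROPOSITION 5.1. *There is a $6\times6$ matrix satisfying Assumptions 1 and 2 on which a fair periodic sequence is strictly faster than every cyclic order.*

*Proof.* Let $B$ be $\delta$ times the adjacency matrix of the wheel with hub $0$ and rim cycle $1,\dots,5$. Then $\beta=(1+\sqrt6)\delta$.

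Rotating a permutation preserves $\rho(T_\sigma)$, so assume the hub comes first. Because the rim is odd, it contains a path $a,b,c$ that is updated in that order. The entries of $T_\sigma$ at $(a,b)$ and $(b,c)$ are at least $\delta$. The entry at $(c,a)$ is at least $\delta^2$, through the hub. Thus $\rho(T_\sigma)^3\ge\delta^4$, and $\mathcal R_*\le\frac43\log(1/\delta)$.

Let $I_1,I_2,\dots$ repeat the seven independent sets

$$\{0\},\ \{1,3\},\ \{2,4\},\ \{0\},\ \{3,5\},\ \{1,4\},\ \{2,5\}.$$

Consecutive sets are disjoint. At stage $k$, update each coordinate outside $I_k$ once, leaving those in $I_{k+1}$ until last. Every coordinate is updated five times in seven stages.

Before stage $k$, we have $y\le\beta^{k-2}$ everywhere and $y\le\beta^{k-1}$ on $I_k$. This holds for $k=1$. Stage $k$ brings every entry to at most $\beta^{k-1}$, and its final updates bring those in $I_{k+1}$ to at most $\beta^k$, which completes the induction. The sequence therefore has rate at least $\frac75J$. For small $\delta$, this exceeds $\frac43\log(1/\delta)$. ∎

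### 5.2. Frustrated Matrices

Assumption 2 describes exactly the sign patterns for which the limit $2J$ always holds.

PROPOSITION 5.2. *Every connected sign pattern with a frustrated cycle is realized by a matrix that satisfies Assumption 1 and has $\mathcal R_*>2J$.*

*Proof.* By continuity, it suffices to treat the cycle alone and then give all other edges very small weights. After changing signs, take $B_{i,i+1}=b=1/3$ for $i<m$ and $B_{1m}=-\varepsilon$, where $m\ge3$.

Let $L$ be the strictly lower triangular part of $B$. Let $\varphi$ be the characteristic polynomial of $B$ at $\varepsilon=0$. Expanding the determinants gives

$$\det(sI-B)=\varphi(s)+2\varepsilon b^{m-1}+O(\varepsilon^2),$$

$$\det(sI-sL-s^{-1}L^T)=\varphi(s)+\varepsilon b^{m-1}(s^{m-2}+s^{2-m})+O(\varepsilon^2).$$

For the natural order, the second determinant equals $s^{-m}\det(s^2I-T_\sigma)$.

The roots of $\varphi$ are real, simple and symmetric about zero. The largest, $s_0$, lies in $(0,1)$ and has $\varphi'(s_0)>0$. At $\varepsilon=0$, the number $s_0^2$ is thus the simple dominant eigenvalue of $T_\sigma$. Since $s_0^{m-2}+s_0^{2-m}>2$, the implicit function theorem gives $\sqrt{\rho(T_\sigma)}<\lambda_{\max}(B)=1-\mu$ for small $\varepsilon>0$. ∎

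Frustration can have a much larger effect. By [8, Corollary 4.6], consistently ordered CCD is more than twice as fast as the expected RCD iterate on every 2-cyclic matrix. Actual runs can behave in the opposite way.

THEOREM 5.3. *Every nonempty open subinterval of $(0,1)$ contains the smallest eigenvalue of a 2-cyclic matrix that satisfies Assumption 1 and has the following properties.*

*(i) $T_w=0$ for some finite word $w$. Hence, from every starting point, RCD almost surely reaches the exact solution in finitely many steps.*

*(ii) Every cyclic order has a finite rate.*

*Proof.* We use a frustrated 4-cycle to rotate the error. Weakly attached leaves store earlier values, which later cancel it.

*The cycle.* Take $B_{13}=B_{14}=B_{23}=b$ and $B_{24}=-b$, where $\theta=2b^2\in(0,1)$. The smallest eigenvalue of $I-B$ is $1-\sqrt\theta$, which we place in the given interval. Put $\kappa=(1-\theta)/2$. The words $(3,4,1,3,2)$ and $(3,4,2,4,1)$ act on $(x_1,x_2)$ by

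$$\theta\begin{bmatrix}1&0\\-\kappa&1\end{bmatrix}\qquad\text{and}\qquad\theta\begin{bmatrix}1&\kappa\\0&1\end{bmatrix}.$$

Their concatenation $U$ acts by a matrix $F$ such that $F/\theta^2$ has determinant $1$ and trace $2-\kappa^2$. So $F$ has eigenvalues $\theta^2e^{\pm\mathrm i\alpha}$ with $0<\alpha<\pi$.

Let $p=\lceil2\pi/\alpha\rceil$. For $i\in\{1,2\}$ and $s\in\mathbb R^2\setminus\{0\}$, we have $e_i^TF^js=c\,\theta^{2j}\cos(j\alpha+\alpha_0)$ with $c>0$. This is negative for some $j\in\{0,\dots,p\}$. By separation, the rows $e_i^TF^j$, $0\le j\le p$, generate the whole plane as a convex cone. Thus the linear map

$$\Lambda(t)=\sum_{i=1}^2\sum_{j=0}^pt_{ij}\,e_ie_i^TF^j$$

is onto $\mathbb R^{2\times2}$ and vanishes at some $t^0$ with all entries positive.

*The leaves.* For each pair $(i,j)$, attach a new leaf to coordinate $i$ with weight $\sqrt{\varepsilon t_{ij}}$. Here $t$ ranges over a compact neighborhood of $t^0$ in the positive orthant. The graph is connected and bipartite, with $\{1,2\}$ as one class. For small $\varepsilon$, the smallest eigenvalue stays in the given interval.

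Let $s$ be the initial value of $(x_1,x_2)$. First update all the leaves. Then, for $j=1,\dots,p$, apply $U$ and update the leaves $(1,j)$ and $(2,j)$. After round $j$, the pair $(x_1,x_2)$ equals $(F^j+O(\varepsilon))s$, whatever the other initial entries were. Once all rounds are complete, the leaves contribute the fixed vector $\varepsilon(\Lambda(t)+O(\varepsilon))s$ to later updates of $(x_1,x_2)$.

Now apply $(3,4,1,2)$ a total of $k$ times. Each application multiplies $(x_1,x_2)$ by $\theta$ and adds that fixed vector. The result is

$$\varepsilon\,\frac{1-\theta^k}{1-\theta}\,\big(\Lambda(t)+E(t)\big)s,$$

where $E$ is continuous and $\|E(t)\|=O(\varepsilon+\theta^k/\varepsilon)$ uniformly in $t$.

*Exact cancellation.* Let $\Lambda^+$ be a linear right inverse of $\Lambda$, and fix a small closed ball about zero in $\mathbb R^{2\times2}$. Choose $\varepsilon$ small and then $k$ large. The map $Y\mapsto-E(t^0+\Lambda^+Y)$ sends the ball into itself, so Brouwer's theorem gives a fixed point $Y$. For $t=t^0+\Lambda^+Y$ we have $\Lambda(t)+E(t)=0$.

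With these weights, the word above makes $x_1=x_2=0$ from every starting point. Updating all the other coordinates then gives $x=0$. An RCD sequence almost surely contains the resulting word, which proves (i).

*Cyclic orders.* On the 4-cycle alone, the characteristic polynomial of any $T_\sigma$ is

$$\lambda^4-4b^2\lambda^3+2b^4\lambda^2+b^4(\lambda^r+\lambda^{4-r})$$

for some $r\in\{1,2,3\}$. It has a nonzero root. There are finitely many orders of the enlarged graph, so (ii) holds for small $\varepsilon$ by continuity. ∎

On ill-conditioned problems, such cancellation is unlikely to occur early. The following bound needs no sign condition and is proved in Appendix B.

PROPOSITION 5.4. *Under Assumption 1, start RCD at a unit eigenvector for $\mu$. There is an absolute constant $c$ such that, for every $\ell\ge1$, with probability at least $1-c(\mu+\mu^2\ell)$,*

$$\|x^k\|\ge\tfrac12(1-\mu/n)^k\qquad\text{for all }k\le\ell n.$$

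## 6. Conclusion

For irreducible non-frustrated Hessians, the advantage of CCD over RCD holds with probability one, and no fair rule exceeds twice the Jacobi rate. If the Hessian is also 2-cyclic or satisfies $\mu\le q^6/n^4$, the best fair rule can be taken to be cyclic. We have not optimized this threshold, and we do not know whether an absolute constant can replace it. For frustrated Hessians, the expected iterate and almost every individual run can rank the two methods in opposite ways.

## Appendix A. Proof of Lemma 4.6

Reading one copy of $\sigma$ backward moves the walk from a state $a$ to a state $X'$ with $\nu\le n$ jumps. Define

$$(Kf)_a=\mathbb E_af_{X'},\qquad(Cf)_a=\mathbb E_a[\beta^\nu f_{X'}],\qquad h_a=\mathbb E_a\nu.$$

Thus $C$ is $T_\sigma$ in the $y$ coordinates, and $K$ is the same sweep with $\beta$ replaced by $1$. Probability distributions are written as row vectors.

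**Step 1: the stationary walk jumps twice per epoch.** Let

$$\bar m_i=2\sum_{j\text{ before }i}q_{ij},$$

which defines a probability distribution. Start the walk from $\bar m$ and read $\sigma$ backward. By induction, the mass at $i$ when its letter is read is

$$\bar m_i+\sum_{j\text{ after }i}2\pi_jP_{ji}=2\pi_i.$$

This mass leaves $i$, and the remaining letters return exactly $\bar m_i$ to it. Hence $\bar mK=\bar m$ and $\bar mh=2$.

**Step 2: $K$ contracts oscillations.** The Cauchy–Schwarz inequality along a path, and the identity $\sum_{i<j}q_{ij}=\frac12$, give

$$(\operatorname{osc}f)^2/H\le\mathcal E(f)\le(\operatorname{osc}f)^2/2.$$

Let $f'=Kf$. Each update minimizes $\mathcal E$ in one coordinate, so $\mathcal E(f)-\mathcal E(f')=\|f-f'\|_\pi^2$. Also $(Gf')_i=\sum_{j\text{ after }i}P_{ij}(f_j-f'_j)$, so $\|Gf'\|_\pi\le\|f-f'\|_\pi$. Since $Gf'$ is orthogonal to constants,

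$$\mathcal E(f')\le\tfrac12(\operatorname{osc}f')\,\|Gf'\|_\pi\le\tfrac12\sqrt{H\mathcal E(f')}\,\|f-f'\|_\pi.$$

It follows that $\mathcal E(f')\le\mathcal E(f)/(1+4/H)$. For $H\ge4$ we have $1-(1+4/H)^{-1/2}\ge1/H$. Therefore

$$\sum_{k\ge0}\operatorname{osc}(K^kf)\le\tau\operatorname{osc}f,\qquad\tau=H^{3/2}/\sqrt2. \tag{A.1}$$

**Step 3: the relevant vectors are nearly constant.** Suppose $f\ge0$ is nonzero and $f\ge\beta Pf$. Let $(\xi_k)$ be the ordinary Markov chain with matrix $P$, and let $\zeta_b$ be its hitting time of $b$. The process $\beta^kf_{\xi_k}$ is a nonnegative supermartingale. Optional stopping and Jensen's inequality give $f_a\ge f_b\,\beta^{\mathbb E_a\zeta_b}$.

The mean return time formula $1/\pi_b=1+\sum_aP_{ba}\mathbb E_a\zeta_b$ shows that $\mathbb E_a\zeta_b\le1/q$ when $a$ and $b$ are neighbors. So $\mathbb E_a\zeta_b\le H$ for all pairs, and

$$f>0,\qquad\operatorname{osc}\log f\le HJ. \tag{A.2}$$

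By (4.7), this applies to $y^t$. It also applies to a nonnegative eigenvector $r$ of $C$ with eigenvalue $\varrho=e^{-\mathcal R_\sigma}\in(0,1)$, because

$$\varrho r_i=\beta\sum_{j\text{ before }i}P_{ij}\varrho r_j+\beta\sum_{j\text{ after }i}P_{ij}r_j\ge\varrho\beta(Pr)_i.$$

**Step 4: comparison with a tilted walk.** Put

$$g=\log r,\qquad f=\log y^t-g,\qquad\widehat K_{ab}=\frac{C_{ab}r_b}{\varrho r_a}.$$

The matrix $\widehat K$ is stochastic, so Jensen's inequality gives

$$\log(C^\ell y^t)\ge-\ell\mathcal R_\sigma\mathbf 1+g+\widehat K^\ell f.$$

Let $m$ be the law of $X_{t+\ell n}$. Then $X_t$ has law $mK^\ell$, and the expected number of jumps in the stretch is $\sum_{k<\ell}mK^kh$. With $\psi=(I-K)g+Jh$, we obtain

$$\Phi_{t+\ell n}-\Phi_t\ge-\ell\mathcal R_\sigma+\sum_{k<\ell}mK^k\psi+m(\widehat K^\ell-K^\ell)f. \tag{A.3}$$

By (A.2), the variable $W=-J\nu+g_{X'}$ takes values in an interval of length $D=(n+H)J\le\frac32HJ$. The eigenvector equation says that $\log\mathbb E_ae^W=g_a-\mathcal R_\sigma$. Hoeffding's lemma therefore gives

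$$\psi_a-\mathcal R_\sigma=\log\mathbb E_ae^{W-\mathbb E_aW}\in[0,D^2/8].$$

By Step 1, $\bar mK^k\psi=2J$ for every $k$. Thus (A.1) yields

$$\sum_{k<\ell}mK^k\psi\ge2J\ell-\tau D^2/8. \tag{A.4}$$

Row $a$ of $\widehat K$ is the law of $X'$ after reweighting by $e^W$. Under the weights $e^{sW}$, $0\le s\le1$, the derivative in $s$ of an event's probability is the covariance of its indicator with $W$. This has absolute value at most $D/4$. Corresponding rows of $K$ and $\widehat K$ are therefore within $D/4$ in total variation.

Now use the identity

$$\widehat K^\ell-K^\ell=\sum_{k<\ell}\widehat K^{\ell-1-k}(\widehat K-K)K^k,$$

together with (A.1) and $\operatorname{osc}f\le2HJ$. This gives

$$|m(\widehat K^\ell-K^\ell)f|\le\tau DHJ/2. \tag{A.5}$$

The errors in (A.4) and (A.5) total at most $\frac{33}{32}\tau H^2J^2\le\frac34H^{7/2}J^2$. Substituting in (A.3) proves the lemma. ∎

## Appendix B. Proof of Proposition 5.4

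All implied constants below are absolute. We may assume $\mu^2\ell\le1$, since otherwise the claim is trivial. Let $v=x^0$ and define

$$f_k=\mathbb E\,(x^k)^TAx^k,\qquad V_k=\mathbb E\|x^k\|^2+f_k.$$

This potential is the one used in [13]. An update of coordinate $i$ decreases $x^TAx$ by $(Ax)_i^2$, and decreases $\|x\|^2+x^TAx$ by $2x_i(Ax)_i$. Hence

$$V_k-V_{k+1}=\frac{2f_k}n\ge\frac{2\mu}{n(1+\mu)}V_k.$$

Put $h=\lceil n/\mu\rceil$. Since $f_k$ is nonincreasing, $f_k\le\frac\mu2V_{k-h}$ for $k\ge h$, and $f_k\le f_0=\mu$ for all $k$. As $V_0\le2$, these bounds give

$$f_k=O(\mu)\,e^{-2\mu(1-\mu)k/n}.$$

Let $a=1-\mu/n$. Since $a^{-2k}\le e^{2\mu(1+\mu)k/n}$, we have $a^{-2k}f_k=O(\mu)$ for $k\le\ell n$.

The process $Z_k=a^{-k}v^Tx^k$ is a martingale with $Z_0=1$. Its increment from $k$ to $k+1$ has variance at most $a^{-2k-2}(f_k-f_{k+1})$. Summation by parts gives

$$\operatorname{Var}Z_{\ell n}\le a^{-2}f_0+(a^{-2}-1)\sum_{k<\ell n}a^{-2k}f_k=O(\mu+\mu^2\ell).$$

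By Doob's maximal inequality, $Z_k\ge\frac12$ for all $k\le\ell n$, except with probability $O(\mu+\mu^2\ell)$. Since $\|x^k\|\ge a^kZ_k$, the proposition follows. ∎
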